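# Tight Worst-Case Error Rates for Jointly Trained Hard-Margin Cascades

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ludwig, Nunes, Ribeiro, and Premebida proposed to train all stages of a linear cascade together, penalizing the sum of the norms of the stage weights. We determine, up to absolute constants, the worst-case error of the hard-margin form of this method. The features are fixed and lie in the unit ball, and positive examples must keep the margin at every stage. If the optimal sum of norms is at most $B$, the error rate on a class with $n$ training examples is $O(B^2\psi/n)$, where $\psi=\min\{\sqrt{\ln(e+n/B^2)},\,B^2\}$, in any dimension and with any number of stages. Uniform margin bounds have a full logarithm in place of $\psi$. For two or more stages, we construct separable problems on which every optimal cascade has error of order $B^2\psi/n$. The construction requires $B$ and $n/B^2$ to exceed an absolute constant and, for the miss rate, at least as many negatives as positives. An exponential-time perceptron search attains $O(B^2/n)$ on separable problems without extra stages. Thus maximum-margin training, which is optimal for one stage, is suboptimal for two.**

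***Index Terms*—Cascade classifier, generalization bound, lower bound, maximum margin, support vector machine.**

## I. Introduction

A linear cascade accepts a pattern only if each of its $N_s$ linear stages does. Ludwig *et al.* [1] train the stages jointly under a maximum-margin (MM) criterion. They bound the false positive rate (FP) and the true positive rate (TP) of the result through a growth function. Their bounds increase with the numbers of features and stages, and make no use of the margin that the training enlarges.

This paper asks how far such guarantees can be improved, and whether joint MM training is the best way to exploit a margin. For one stage both answers are known. A hard-margin support vector machine (SVM) of norm at most $B$, trained on $n$ points of the unit ball, has error $O(B^2/n)$, and this order is optimal [3], [5]. With two stages the training problem is no longer convex. We show that the rate is then multiplied by

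$$\psi(n,B)=\min\left\{\sqrt{\ln(e+n/B^2)},\ B^2\right\}. \tag{1}$$

We treat the hard-margin problem with a fixed feature vector shared by all stages. The contributions are:

1) an example in which the loss of [1], read literally, gives no dimension-free guarantee on the TP, which leads us to impose the margin at every stage (Proposition 1 of Section III);
2) bounds of order $B^2\psi/n$ on the FP and on $1-\mathrm{TP}$ for optimal and nearly optimal cascades, independent of the dimension and of $N_s$ (Theorem 1 of Section IV);
3) matching lower bounds for every $N_s\ge2$, when $B$ and $n/B^2$ exceed a constant and, for the TP, the negatives are at least as numerous as the positives (Theorem 2 of Section V);
4) a training rule, with running time exponential in $B^2$, that removes the factor $\psi$ on separable problems (Theorem 3 of Section VI).

Section II reviews earlier work, and Section III fixes the model. Sections IV–VI prove the three theorems, and Section VII concludes. Two standard probabilistic facts are collected in the Appendix.

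## II. State of the Art

Detection cascades were popularized by Viola and Jones [2], who train one stage at a time. Joint large-margin training of an intersection of half-spaces appears in [1] and in the convex polytope machine [9].

For one stage there are two kinds of guarantee. The first concerns the SVM solution itself. Vapnik and Chervonenkis [3] bounded its expected error by a leave-one-out argument. Bousquet *et al.* [4] obtained an optimal high-probability bound in terms of the dimension, and Hanneke and Kontorovich [5] obtained the optimal margin bound $O((B^2+\ln(1/\delta))/n)$. These proofs rely on a small set of examples that determines the solution. For a cascade, deleting an example with an inactive constraint can open a cheaper assignment of negatives to stages, so the proofs do not carry over.

The second kind holds uniformly over all classifiers with a given margin [6]–[8]. In the separable case the best such bound has order $B^2\ln(e+n/B^2)/n$, and the logarithm is necessary for uniform bounds [7], [8]. Margin bounds for polyhedra [10], for maxima of linear functions [11], and for staged boosted classifiers [12] are of this kind. Algorithms for learning polyhedra with a margin are studied in [10] and [13]. To our knowledge, no bound with less than a full logarithm was known for joint MM training, and no lower bound separated it from the single SVM.

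Several of our tools are borrowed. The Gaussian reweighting in Section IV is related to the measure decompositions of stochastic localization [14], [15], and the counting step there is Zhang's perceptron covering argument [16]. Rare examples that escape the sample are a standard source of lower bounds [7], [17]. Section VI combines the perceptron analysis [18], the guessing of assignments used in clustering [19], and the block argument of [4]. There are two new ingredients. One is the use of global optimality to control the spread of the solutions at every scale. The other is a training set that forces the optimizer to make about $B^2\psi$ binary choices.

## III. Joint Maximum-Margin Training

### A. Model

A *problem* is a pair of distributions $P_{+1},P_{-1}$ on the unit ball of $\mathbb R^d$. The training set consists of $n_p\ge1$ independent positives from $P_{+1}$ and $n_n\ge1$ independent negatives from $P_{-1}$. A cascade has stages $f_j(\mathbf x)=\mathbf w_j\cdot\mathbf x+b_j$ and score

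$$F(\mathbf x)=\min_{1\le j\le N_s}f_j(\mathbf x).$$

It accepts $\mathbf x$ if $F(\mathbf x)>0$. Unused stages can be set to the constant 1. To treat both classes at once, we write

$$\mathrm{err}_{+1}=1-\mathrm{TP},\quad n_{+1}=n_p,\qquad \mathrm{err}_{-1}=\mathrm{FP},\quad n_{-1}=n_n.$$

Joint MM training solves

$$\text{minimize }\ \Omega(F)=\sum_{j=1}^{N_s}\|\mathbf w_j\|\quad\text{subject to }\ yF(\mathbf x)\ge1\ \text{ for all training pairs }(\mathbf x,y). \tag{2}$$

We call $\Omega(F)$ the *cost*. A cascade is *$\epsilon$-optimal* if it is feasible and its cost is at most $1+\epsilon$ times the optimum. A problem is *$B$-separable* if some $N_s$-stage cascade of cost at most $B$ satisfies $yF(\mathbf x)\ge1$ almost surely in both classes. The symbols $c$ and $C$, and the constants in $O(\cdot)$ and $\Theta(\cdot)$, are absolute.

### B. Why the Margin Is Imposed at Every Stage

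The cost in (2) is the norm penalty of [1, eq. (12)]. The penalty on the number of features used there is constant once the descriptor is fixed.

The hinge loss in [1] is applied only to the score of the stage at which an example leaves the cascade. With two stages, that loss vanishes exactly when

$$f_1>0,\ f_2\ge1\ \text{ on each positive};\qquad f_1\le-1\ \text{ or }\ (f_1>0,\ f_2\le-1)\ \text{ on each negative}. \tag{3}$$

The first stage may therefore pass arbitrarily close to the positives.

*Proposition 1:* For all $M>n_p$ there is a problem, $2\sqrt2$-separable with one stage, with the following property. Every cascade that satisfies (3), with cost sufficiently close to the infimum under (3), has $\mathrm{TP}\le n_p/M$.

*Proof:* Put the negatives at the origin. Let the positives be uniform on the points $(\mathbf e_0+\mathbf e_i)/\sqrt2$, $1\le i\le M$, where the $\mathbf e_i$ are orthonormal. The stage $2\sqrt2\,\mathbf e_0\cdot\mathbf x-1$ separates the classes.

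Let $\bar{\mathbf x}$ be the mean of the $m$ distinct training positives, and put $\mathbf w^*=\bar{\mathbf x}/\|\bar{\mathbf x}\|^2$. Then $\mathbf w^*\cdot\mathbf x$ equals 1 on the seen positives and $m/(m+1)$ on the unseen ones.

Rejecting the origin at stage 2 costs at least $2\|\mathbf w^*\|$. Rejecting it at stage 1 requires $b_1\le-1$ and $\mathbf w_1\cdot\bar{\mathbf x}>1$. The infimum is therefore $\|\mathbf w^*\|$, approached by multiples of $\mathbf w^*$ with $b_1=-1$ and $f_2\equiv1$. Approaching it forces $\mathbf w_1\to\mathbf w^*$, so stage 1 eventually rejects every unseen positive. ■

Program (2) has the two-sided margin that [1] aims for. Our lower bound does not depend on the defect just described.

### C. A Normal Form

For $B\ge1$, put $k=\min\{N_s,\lfloor2B\rfloor\}$.

*Lemma 1:* Suppose that $\Omega(F)\le B$ and that $F\ge1$ at some point of the ball. Then $F$ can be replaced by a cascade with $k$ stages that satisfies

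$$|b_j-1|\le\|\mathbf w_j\|\le B/j,\qquad \sum_j j\|\mathbf w_j\|^2\le B^2. \tag{4}$$

The replacement does not increase the cost. On the ball, it preserves every decision and every inequality $yF(\mathbf x)\ge1$.

*Proof:* Delete the stages that are positive on the whole ball. Each remaining stage has $b_j+\|\mathbf w_j\|\ge1$ and $b_j-\|\mathbf w_j\|\le0$. Hence $\|\mathbf w_j\|\ge1/2$ and $|b_j-1|\le\|\mathbf w_j\|$, and at most $k$ stages remain. Sort them by decreasing norm and pad with the constant 1. Then $j\|\mathbf w_j\|\le B$, which gives (4). ■

## IV. Upper Bounds on the Error Rates

*Theorem 1:* Consider any problem and any $N_s$. Let $B\ge1$, $0<\delta<1$, $y\in\{\pm1\}$, $n=n_y$, $\psi=\psi(n,B)$, and $0\le\epsilon\le1/(64\psi)$. With probability at least $1-\delta$, every $\epsilon$-optimal cascade of cost at most $B$ satisfies

$$\mathrm{err}_y\le C\,\frac{B^2\psi+\ln(1/\delta)}{n}. \tag{5}$$

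The proof occupies this section. It compares the solutions obtained from different halves of a double sample. After a suitable reweighting, their average is almost feasible. It then cannot be much cheaper than the solutions themselves, which forces them to lie close together.

### A. Reduction to a Double Sample

Fix the training examples of class $-y$, and fix $2n$ points $\mathbf x_1,\dots,\mathbf x_{2n}$ of class $y$. Let $I$ contain one index from each pair $\{i,n+i\}$, chosen by independent fair coins. For every index set $E$,

$$P\{I\cap E=\emptyset\}\le2^{-|E|}. \tag{6}$$

Each $I$, together with the fixed examples, defines a training set. Given $K>0$, let $\mathcal I$ be the family of those $I$ for which some $\epsilon$-optimal cascade of cost at most $B$ misclassifies at least $K$ of the $2n$ points. We shall prove

$$P\{I\in\mathcal I\}\le2\,(3/4)^K\exp\big(O(B^2\psi)\big). \tag{7}$$

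Lemma 4 of the Appendix, with $K=n\eta/2$ and $\eta$ the right-hand side of (5), then gives the theorem.

Assume that $\mathcal I$ is nonempty. For each $I\in\mathcal I$ choose one such cascade $F_I$ in the normal form of Lemma 1, and encode it by

$$\Phi_I=\Big(\sqrt j\,\mathbf w_j,\ \sqrt j\,(b_j-1),\ \sqrt j\,\|\mathbf w_j\|\Big)_{j\le k}.$$

By (4), $\|\Phi_I\|^2\le3B^2$. The stage scores are affine functions of this vector:

$$f_j(\mathbf x)=1+\mathbf a_j(\mathbf x)\cdot\Phi_I,\qquad\|\mathbf a_j(\mathbf x)\|^2\le2/j, \tag{8}$$

where $\mathbf a_j(\mathbf x)$ equals $(\mathbf x,1,0)/\sqrt j$ in the $j$th group of coordinates and is zero elsewhere.

### B. Localizing the Solutions

For $\beta>0$, a vector $\boldsymbol\mu$, and an index set $T$, define

$$g_\beta(\boldsymbol\mu,T)=(3/2)^{|T|}\,2^{-n}\sum_{I\in\mathcal I,\ I\cap T=\emptyset}e^{-\beta\|\Phi_I-\boldsymbol\mu\|^2}.$$

Let $G(\beta)>0$ be the maximum of $g_\beta$. It is attained, since there are finitely many $T$ and each gives a finite sum of Gaussian functions. Fix a maximizer $(\boldsymbol\mu,T)$, and let $\nu$ be the probability distribution on the sets $I$ that is proportional to the terms of its sum.

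*Lemma 2:* For every $\beta>0$,

$$E_\nu\|\Phi_I-\boldsymbol\mu\|^2\le B^2\big(7/\sqrt\beta+2\epsilon\big). \tag{9}$$

*Proof:* For any vector $\mathbf a$, expanding the inequality $g_\beta(\boldsymbol\mu+\mathbf a/(2\beta),T)\le g_\beta(\boldsymbol\mu,T)$ gives

$$E_\nu\,e^{\mathbf a\cdot(\Phi_I-\boldsymbol\mu)}\le e^{\|\mathbf a\|^2/(4\beta)}.$$

Thus Lemma 5 of the Appendix applies, and $\boldsymbol\mu=E_\nu\Phi_I$. The left-hand side of (9) is then at most $3B^2$, which settles the case $\beta\le4$.

Assume $\beta>4$ and put $t=2/\sqrt\beta<1$. Let $\bar F$ be the cascade with parameters $\bar{\mathbf w}_j=E_\nu\mathbf w_j$ and $\bar b_j=E_\nu b_j$. By (8) and Lemma 5, each point $\mathbf x$ of the ball satisfies

$$\nu\{|F_I(\mathbf x)-\bar F(\mathbf x)|\ge t\}\le\sum_{j\ge1}2e^{-2j}<\frac13. \tag{10}$$

For $i\notin T$, the inequality $g_\beta(\boldsymbol\mu,T\cup\{i\})\le g_\beta(\boldsymbol\mu,T)$ says that $\nu\{i\in I\}\ge1/3$. By (10), some $F_I$ trained on $\mathbf x_i$ is within $t$ of $\bar F$ at that point. Hence $y\bar F(\mathbf x_i)\ge1-t$. The fixed examples belong to every training set, so they too have margin at least $1-t$ under $\bar F$.

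Every $I$ in the support of $\nu$ avoids $T$. Therefore $\bar F/(1-t)$ is feasible for each such $I$, and

$$\Omega(F_I)\le\frac{1+\epsilon}{1-t}\,\Omega(\bar F).$$

Write $\rho_j=E_\nu\|\mathbf w_j\|$, so that $\|\bar{\mathbf w}_j\|\le\rho_j\le B/j$. Averaging over $I$ and using $(1-t)/(1+\epsilon)\ge1-t-\epsilon$, we obtain

$$\sum_j\big(\rho_j-\|\bar{\mathbf w}_j\|\big)\le(t+\epsilon)B. \tag{11}$$

Moreover,

$$E_\nu\|\mathbf w_j-\bar{\mathbf w}_j\|^2=\mathrm{Var}\,\|\mathbf w_j\|+\rho_j^2-\|\bar{\mathbf w}_j\|^2\le\mathrm{Var}\,\|\mathbf w_j\|+\frac{2B}{j}\big(\rho_j-\|\bar{\mathbf w}_j\|\big).$$

Both $j\,\mathrm{Var}\,\|\mathbf w_j\|$ and $j\,\mathrm{Var}\,b_j$ are variances of single coordinates of $\Phi_I$, so each is at most $1/(2\beta)$. Summing with weights $j$ and applying (11) gives

$$E_\nu\|\Phi_I-\boldsymbol\mu\|^2\le\frac{3k}{2\beta}+2(t+\epsilon)B^2.$$

Since $k\le2B^2$ and $\beta>1$, this implies (9). ■

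We now compare different scales. Evaluating $g_{4\beta}$ at the maximizer for $\beta$, and using Jensen's inequality and (9), we get

$$G(4\beta)\ge G(\beta)\,E_\nu e^{-3\beta\|\Phi_I-\boldsymbol\mu\|^2}\ge G(\beta)\exp\big(-B^2(21\sqrt\beta+6\epsilon\beta)\big).$$

Apply this at $\beta/4,\beta/16,\dots$ and sum the two geometric series. Since $G(\beta')\ge g_{\beta'}(\mathbf 0,\emptyset)$, which tends to $P\{I\in\mathcal I\}$ as $\beta'\to0$, we conclude that

$$P\{I\in\mathcal I\}\le G(\beta)\exp\big(B^2(21\sqrt\beta+2\epsilon\beta)\big). \tag{12}$$

### C. Counting Near the Center

It remains to bound $G(\beta)$. Keep the maximizer $(\boldsymbol\mu,T)$. For an integer array $m=(m_{ij})$ with $i\le2n$ and $j\le k$, put

$$\Phi^m=\boldsymbol\mu+\sum_{i,j}m_{ij}\,\frac j4\,\mathbf a_j(\mathbf x_i),\qquad|m|=\sum_{i,j}j\,|m_{ij}|.$$

Let $F^m$ be the cascade that (8) associates with $\Phi^m$, and let $E_m=\{i:yF^m(\mathbf x_i)<1/2\}$.

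Given $I\in\mathcal I$, start from $m=0$. While some pair $(i,j)$ has

$$|\mathbf a_j(\mathbf x_i)\cdot(\Phi_I-\Phi^m)|\ge1/2,$$

add the sign of this inner product to $m_{ij}$. The step decreases $\|\Phi_I-\Phi^m\|^2$ by at least $j/4-j/8=j/8$. The process therefore stops, with

$$|m|\le8\|\Phi_I-\boldsymbol\mu\|^2,\qquad|F^m(\mathbf x_i)-F_I(\mathbf x_i)|<1/2\ \text{ for all }i. \tag{13}$$

The set $E_m$ is disjoint from $I$ and contains every index misclassified by $F_I$. In particular, $|E_m|\ge K$.

Put $q=e^{-\beta/8}$. By (6) and (13), the sets $I$ that produce a given $m$ contribute to $G(\beta)$ at most

$$q^{|m|}(3/2)^{|T|}\,2^{-|T\cup E_m|}\le q^{|m|}(3/4)^K. \tag{14}$$

Suppose first that $\psi=\sqrt{\ln(e+n/B^2)}$. Take $\beta=8\psi^2$, so that $q\le1/e$ and $nq\le B^2$. Summing (14) over all arrays gives

$$G(\beta)\le(3/4)^K\prod_{j\ge1}\Big(\frac{1+q^j}{1-q^j}\Big)^{2n}\le(3/4)^Ke^{16nq}\le(3/4)^Ke^{16B^2}.$$

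Suppose instead that $\psi=B^2$. Take $\beta=(224\psi)^2$, so that the right-hand side of (9) is at most $1/16$. By Markov's inequality and (13), the sets $I$ that produce $m=0$ carry at least half of the mass of $\nu$. Hence $G(\beta)\le2(3/4)^K$.

In both cases $\beta=O(\psi^2)$ and $\epsilon\beta=O(\psi)$. Substitution in (12) proves (7), and with it Theorem 1. ■

## V. A Matching Lower Bound

*Theorem 2:* There are constants $c,C>0$ with the following property. Let $N_s\ge2$, $y\in\{\pm1\}$, $n=n_y$, $B\ge C$, $n\ge CB^2$, and $\psi=\psi(n,B)$. If $y=+1$, assume also that $n_n\ge n_p$. Then there is a problem of dimension at most $B^2\psi$, $B$-separable with two stages, such that with probability at least $9/10$ every $(c/\psi)$-optimal cascade satisfies

$$\mathrm{err}_y\ge c\,\frac{B^2\psi}{n}. \tag{15}$$

We first build a set of examples whose nearly optimal cascades lie close to the vertices of a cube. We then add examples so that every vertex compatible with the sample misclassifies rare points that were not seen.

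### A. Forcing Binary Choices

Set

$$\ell=\big\lfloor\min\{\log_4(n/B^2),\,2^{-26}B^4\}\big\rfloor,\qquad r=\big\lfloor2^{-13}B^2/\sqrt\ell\big\rfloor\ge1.$$

By increasing $C$ we can make $\ell$ exceed any prescribed constant, and we assume $\ell\ge64$. We have

$$\sqrt\ell\le\psi,\qquad r\ell=\Theta(B^2\psi),\qquad n\ge r4^\ell. \tag{16}$$

Put

$$D=r\ell,\qquad\tau=8/\sqrt\ell\le1,\qquad A^2=8D\tau=64r\sqrt\ell,\qquad\rho^2=2A^2+64r.$$

Note that $D\tau^2=64r$ and $A^2\ge512r$.

A point is written as $[p,q,\boldsymbol\xi]=\frac12(p/A,\,q/A,\,\boldsymbol\xi)$. The vector $\boldsymbol\xi$ consists of $r$ blocks, each with $\ell$ *ordinary* coordinates and one *spare* coordinate. The dimension is thus $2+r(\ell+1)\le B^2\psi$. All points below have $p^2+q^2\le512$ and $\|\boldsymbol\xi\|^2\le2$, so they lie in the unit ball.

A stage is written as

$$f([p,q,\boldsymbol\xi])=b-\alpha p-\gamma q-\mathbf v\cdot\boldsymbol\xi.$$

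Its weight vector has norm $2\lambda$, where $\lambda^2=A^2(\alpha^2+\gamma^2)+\|\mathbf v\|^2$. The stage *covers* a point if its score there is at most $-1$. A *vertex* is a vector whose ordinary coordinates are $\pm\tau$ and whose spare coordinates are zero.

We use the following examples:

- the origin, which is positive;
- four negative *poles*, $[\pm2,0,\mathbf 0]$ and $[\pm1,1,\mathbf 0]$;
- $2D$ negative *switches*, $[0,2-\tau,\pm\mathbf e_i]$, with one pair for each ordinary coordinate $i$.

For every vertex $\mathbf v$, the two stages

$$f_1=1-p-q-\mathbf v\cdot\boldsymbol\xi,\qquad f_2=1+p-q+\mathbf v\cdot\boldsymbol\xi \tag{17}$$

are feasible for these examples and have $\lambda_1=\lambda_2=\rho$.

*Lemma 3:* Let $0<\theta\le1/3$. Suppose that a cascade has score at least 1 at the origin, that its stages cover the poles and at least $2D(1-\theta)$ switches, and that

$$\sum_j\lambda_j\le2\rho+\theta r/\rho. \tag{18}$$

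Then its stages can be numbered so that the following hold.

(a) The triples $(b_1,\alpha_1,\gamma_1)$ and $(b_2,-\alpha_2,\gamma_2)$ are within $O(\sqrt\theta)$ of $(1,1,1)$. For $j\ge3$, we have $b_j\ge1$ and $|\alpha_j|,|\gamma_j|=O(\sqrt\theta)$.

(b) For some vertices $\mathbf z_1,\mathbf z_2$,

$$\|\mathbf v_1-\mathbf z_1\|^2+\|\mathbf v_2-\mathbf z_2\|^2+\sum_{j\ge3}\|\mathbf v_j\|^2=O(\theta r).$$

*Proof:* The origin gives $b_j\ge1$ for all $j$. Covering a point thus requires $\alpha p+\gamma q+\mathbf v\cdot\boldsymbol\xi\ge b+1\ge2$. Also, (18) implies $\sum_j\lambda_j<3A$.

Let stage 1 cover $[2,0,\mathbf 0]$ and stage 2 cover $[-2,0,\mathbf 0]$. Then $\alpha_1\ge1$ and $\alpha_2\le-1$, so these stages are distinct and $\lambda_1,\lambda_2\ge A$. To cover $[1,1,\mathbf 0]$, a third stage would need $\lambda\ge\sqrt2A$, and stage 2 would need $\gamma_2\ge3$. Both exceed the budget, so stage 1 covers this pole. Likewise, stage 2 covers $[-1,1,\mathbf 0]$.

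For $j=1,2$, put $s_j=|\alpha_j|+\gamma_j-2$. Then $0\le b_j-1\le s_j$, $\gamma_j\le1+s_j$, and

$$\alpha_j^2+\gamma_j^2=2+2s_j+(|\alpha_j|-1)^2+(\gamma_j-1)^2. \tag{19}$$

Let $m_j$ be the number of switches covered by stage $j$. We compare $\lambda_j$ with

$$\sigma_j=\begin{cases}\rho+(m_j-D)\tau^2/\rho,&j=1,2,\\ m_j\tau^2/\rho,&j\ge3.\end{cases}$$

Since $\sum_jm_j\ge2D(1-\theta)$, inequality (18) gives

$$\sum_j(\lambda_j-\sigma_j)\le129\,\theta r/\rho. \tag{20}$$

We show that every summand is nonnegative. For $j\le2$ we use $\sigma_j>0$ and $\lambda_j+\sigma_j\le5\rho$.

*Case $j\ge3$.* By (19), $\lambda_1,\lambda_2\ge\sqrt2A$. Hence $\lambda_j<A/4$ and $|\gamma_j|<1/4$. Covering the switch with direction $\pm\mathbf e_i$ requires $\pm v_{ji}>1$, so $m_j\le\lambda_j^2$. It follows that $\sigma_j\le\lambda_j/4$ and

$$\lambda_j-\sigma_j\ge3\lambda_j/4. \tag{21}$$

*Case $j\le2$ and $s_j\ge\tau/2$.* Here $\lambda_j^2\ge2A^2+A^2\tau=2A^2+512r$. Since $m_j\le2D$, we have $\sigma_j^2\le(\rho+64r/\rho)^2\le2A^2+256r$. Thus $\lambda_j-\sigma_j>50r/\rho$.

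*Case $j\le2$ and $s_j<\tau/2$.* Covering the switch with direction $\pm\mathbf e_i$ requires $\pm v_{ji}\ge\tau-2s_j>0$. The stage therefore covers at most one switch of each pair. Let $\mathbf z$ have the corresponding entries $\pm\tau$ on these $m_j$ coordinates and zeros elsewhere. Then

$$\|\mathbf v_j\|^2=\|\mathbf v_j-\mathbf z\|^2+2\mathbf v_j\cdot\mathbf z-\|\mathbf z\|^2\ge\|\mathbf v_j-\mathbf z\|^2+m_j\tau^2-A^2s_j/2.$$

Put $X=(D-m_j)\tau^2\le\rho^2/2$. Then $2A^2+m_j\tau^2=\rho^2-X$ and $\sigma_j^2=(\rho-X/\rho)^2\le\rho^2-3X/2$. Together with (19), this yields

$$5\rho(\lambda_j-\sigma_j)\ge\lambda_j^2-\sigma_j^2\ge A^2\big[s_j+(|\alpha_j|-1)^2+(\gamma_j-1)^2\big]+\|\mathbf v_j-\mathbf z\|^2+X/2. \tag{22}$$

All summands in (20) are therefore nonnegative, and the second case is impossible because $129\theta<50$. By (20), every term on the right of (22) is $O(\theta r)$. Completing $\mathbf z$ to a vertex moves it by $\sqrt X$. This proves the claims for $j=1,2$. Finally, (20) and (21) give $\sum_{j\ge3}\lambda_j^2=O(\theta^2r^2/\rho^2)=O(\theta r)$, which proves the rest. ■

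### B. The Distributions

Let $Q=\{\pm1/\sqrt\ell\}^\ell$. On each block, a vertex equals $8\mathbf u$ for some $\mathbf u\in Q$.

Choose a maximal set $U\subseteq Q$ whose distinct members have inner products at most $1/4$. By Hoeffding's inequality, each member excludes at most a fraction $e^{-\ell/32}$ of $Q$, so $|U|\ge e^{\ell/32}$. Let $U'$ consist of the vectors of $Q$ whose inner product with every member of $U$ is at most $1/2$.

In each block, with spare unit vector $\mathbf e$, define the *test points*

$$\mathbf x(h,\mathbf u')=[\,11,\ -10-yh,\ y(\mathbf u'-\mathbf e)\,].$$

They have label $y$ and are zero in the other blocks. We use the *rare* points $\mathbf x(3,\mathbf u')$ with $\mathbf u'\in U$, and the *guards* $\mathbf x(5,\mathbf u')$ with $\mathbf u'\in U'$. If $\mathbf v$ equals $8\mathbf u+t\mathbf e$ on the block, with $\mathbf u\in Q$ and $t\in\{0,8\}$, the stages (17) satisfy

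$$yf_1=h-8\,\mathbf u\cdot\mathbf u'+t,\qquad f_2\ge22-5-16=1 \tag{23}$$

at these points.

Within its class, each rare point receives probability $\pi=\ell/(128n)$, and each guard and each switch receives probability $1/(4r2^\ell)$. By (16), each of these three families has total probability at most $1/4$. The rest of $P_{+1}$ goes to the origin. The rest of $P_{-1}$ is divided equally among the poles.

The two-stage cascade $F^*=1-2q-2|p|$ has margin at least 1 on the origin, the poles, and the switches. At the test points it equals $2yh-1$, so it has margin at least 1 there too. Its cost is $8\sqrt2A=(2^{13}r\sqrt\ell)^{1/2}\le B$. Hence the problem is $B$-separable.

### C. Proof of Theorem 2

Let $\theta$ be a small absolute constant, to be fixed below. Call a block *good* if the sample contains all of its switches and guards and misses at least one of its rare points.

By (16) and $n_n\ge n$, the probability of missing a switch or a guard of a given block is at most $2^{\ell+1}\exp(-2^\ell/4)$. The expected number of its missed rare points is

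$$|U|(1-\pi)^n\ge e^{\ell/32}e^{-2\pi n}=e^{\ell/64}.$$

The events that distinct points are missed are pairwise negatively correlated. By Chebyshev's inequality, no rare point of the block is missed with probability at most $e^{-\ell/64}$.

Both probabilities tend to zero as $\ell$ grows. Take $C$ large in terms of $\theta$. By Markov's inequality, with probability at least $9/10$ the sample contains the origin and the poles, and all but at most $\theta r/128$ blocks are good. Fix such a sample.

We first bound the optimum. In each good block, set $\mathbf v=8\mathbf u$, where $\mathbf u\in U$ belongs to a missed rare point. In every other block, set $\mathbf v=8\mathbf u+8\mathbf e$ with any $\mathbf u\in Q$. By (23), the cascade (17) is feasible, and

$$\lambda_1+\lambda_2\le2\sqrt{\rho^2+\theta r/2}\le2\rho+\frac{\theta r}{2\rho}.$$

Since $\rho^2\le192r\psi$, multiplying this bound by $1+\epsilon$ adds at most $3\epsilon\rho\le576\,\epsilon\psi r/\rho$. Thus every $\epsilon$-optimal cascade with $\epsilon\le\theta/(1152\psi)$ satisfies (18). It covers all switches of the good blocks, so Lemma 3 applies to it.

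Call a block *regular* if its coordinates contribute at most $1/100$ to the sum in Lemma 3(b). For small $\theta$, at least $r/2$ blocks are both good and regular. Take such a block, and let $\mathbf z_1$ equal $8\mathbf u$ on it. If $\theta$ is small enough, Lemma 3 shows that every test point $\mathbf x(h,\mathbf u')$ of the block satisfies

$$\big|yf_1-(h-8\,\mathbf u\cdot\mathbf u')\big|\le\frac14,\qquad f_2\ge17-8-\frac14,\qquad f_j\ge\frac34\quad(j\ge3).$$

Stage 1 alone therefore decides these points.

If $\mathbf u\in U'$, the guard $\mathbf x(5,\mathbf u)$ is misclassified. This is impossible, because that guard is in the sample. Hence $\mathbf u\cdot\mathbf u'>1/2$ for some $\mathbf u'\in U$. At the rare point $\mathbf x(3,\mathbf u')$ we then have $yf_1<3-4+1/4<0$, so this point is misclassified.

Each of at least $r/2$ blocks thus contributes $\pi$ to the error. Therefore $\mathrm{err}_y\ge r\ell/(256n)$, and (16) gives (15). ■

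*Corollary 1:* Let $N_s\ge2$, $B\ge C$, and $n_n\ge n_p\ge CB^2$. For any rule that returns a minimizer of (2), the suprema over $B$-separable problems of all dimensions satisfy

$$\sup E[\mathrm{FP}]=\Theta\Big(\frac{B^2\psi(n_n,B)}{n_n}\Big),\qquad\sup E[1-\mathrm{TP}]=\Theta\Big(\frac{B^2\psi(n_p,B)}{n_p}\Big).$$

*Proof:* On a $B$-separable problem, every minimizer has cost at most $B$ almost surely. Integrate the tail bound of Theorem 1, and use Theorem 2 for the reverse inequality. ■

## VI. Removing the Excess Factor

The factor $\psi$ is caused by the training criterion, since another rule avoids it with the same classifier model. Put $t=\lfloor4B^2\rfloor$, and let $k$ be as in Section III-C. A *schedule* is a finite sequence of integers from $\{1,\dots,k\}$ whose sum is at most $t$. Each schedule has length at most $t$, and there are at most $2^t$ schedules.

**Algorithm 1** Perceptron search over schedules

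**Input:** $B$, $N_s$, and the training examples, listed with the positives first

**Output:** a cascade with $k\le N_s$ stages

1: **for** each schedule **do**

2: $\quad$ set $(\mathbf w_j,b_j)\leftarrow(\mathbf 0,1)$ for all $j\le k$;

3: $\quad$ **for** each entry $j$ of the schedule, as long as some example is misclassified **do**

4: $\qquad$ take the first misclassified pair $(\mathbf x,y)$ and add $\frac y2(\mathbf x,1)$ to $(\mathbf w_j,b_j)$;

5: $\quad$ **end for**

6: $\quad$ **if** no example is misclassified, **return** the cascade;

7: **end for**

*Theorem 3:* Let $B\ge1$. On every $B$-separable problem, Algorithm 1 almost surely returns a cascade. For each class $y$, with probability at least $1-\delta$,

$$\mathrm{err}_y\le\frac{34B^2+4\ln(1/\delta)}{n_y}.$$

*Proof:* Let $F^*$ be a separating cascade in the normal form of Lemma 1. A misclassified positive has $f_j\le0$ and $f_j^*\ge1$ at some stage. A misclassified negative has $f_j>0$ and $f_j^*\le-1$ at some stage. In either case, $y(f_j^*(\mathbf x)-f_j(\mathbf x))\ge1$ for some $j$.

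Updating that stage decreases its squared distance from $(\mathbf w_j^*,b_j^*)$ by at least $1/2$. The initial squared distance is at most $2\|\mathbf w_j^*\|^2$. If we always choose the stage in this way, stage $j$ is updated at most $4\|\mathbf w_j^*\|^2$ times. By (4), the chosen indices sum to at most $4B^2$, so they form a successful schedule.

Now fix the examples of class $-y$ and put $n=n_y$. The bound is trivial if $n<2t$. Otherwise, divide the $n$ examples by position into $2t$ groups of size at least $\lfloor n/(2t)\rfloor$. The examples of class $y$ used by a successful run lie in some $t$ groups. Deleting the other groups does not change the run, and its result classifies the at least $n/4$ deleted examples correctly.

For a fixed schedule and a fixed choice of $t$ groups, the result of the run is independent of the deleted examples. The probability that the returned cascade has error greater than $\eta$ is therefore at most

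$$2^t\binom{2t}{t}e^{-\eta n/4}\le8^te^{-\eta n/4}.$$

This gives the stated bound. ■

## VII. Conclusion

For two or more stages, in the range of Corollary 1, hard-margin joint training has worst-case error of order $B^2\psi(n,B)/n$. No dimension-free guarantee in terms of $B$ and the sample sizes can improve on this by more than a constant. The rate is $B^2\sqrt{\ln(n/B^2)}/n$ until the logarithm reaches $B^4$, and it is $B^4/n$ from then on. At a fixed sum of norms, the step from one stage to two changes the worst-case rate, and further stages do not. Theorem 3 shows that a different training rule recovers the whole factor $\psi$.

The constants in Theorems 1 and 2 are large, and we make no claim about the size of the effect on pedestrian data. Soft margins and the selection of descriptors are not covered. We also leave open whether a polynomial-time rule can return a cascade with the rate of Theorem 3 when additional stages are allowed.

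## Appendix

The first lemma is the classical symmetrization argument [3], [20].

*Lemma 4:* Let each sample $S$ of $n$ independent examples determine a set $\mathcal F(S)$ of classifiers, and let $n\eta\ge8$. The probability that some member of $\mathcal F(S)$ has error greater than $\eta$ is at most

$$2\sup_{\mathbf x_1,\dots,\mathbf x_{2n}}P_I\big\{\text{some member of }\mathcal F((\mathbf x_i)_{i\in I})\text{ errs on at least }n\eta/2\text{ of the }\mathbf x_i\big\},$$

where $I$ is distributed as in Section IV-A.

*Proof:* By the Chernoff bound, a classifier with error greater than $\eta$ errs on at least $n\eta/2$ of $n$ fresh examples with probability at least $1-e^{-n\eta/8}\ge1/2$. Exchanging corresponding examples of the two samples at random preserves their joint distribution. ■

*Lemma 5:* Let $\mathbf X$ be a finitely supported random vector with $Ee^{\mathbf a\cdot\mathbf X}\le e^{\|\mathbf a\|^2/(4\beta)}$ for all $\mathbf a$. Then $E\mathbf X=\mathbf 0$ and, for $\mathbf a\ne\mathbf 0$ and $t>0$,

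$$\mathrm{Var}(\mathbf a\cdot\mathbf X)\le\frac{\|\mathbf a\|^2}{2\beta},\qquad P\{|\mathbf a\cdot\mathbf X|\ge t\}\le2e^{-\beta t^2/\|\mathbf a\|^2}.$$

*Proof:* Apply the hypothesis to $s\mathbf a$. Expansion at $s=0$ gives the mean and the variance. Markov's inequality with $s=\pm2\beta t/\|\mathbf a\|^2$ gives the tail bound. ■
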